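\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\bf R}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Ben}{\mathcal{B}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{center}
\Large\textbf{The Multiplication Game with an Automatic Referee}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The game}

The casino has remodeled. You and the dealer still choose positive integers in secret, and the product still settles the bet. But now a small machine at each table reads the whole product, one digit at a time, and announces the winner. What odds should you ask for?

At the first table you win if a 7 appears with no 3 before it. The leading digits nearly always decide this, and Benford's law will give you the right odds.

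At the second table you win if the last nonzero digit is 5. You try a large power of 5 and lose to a larger power of 2. This is a contest to name the bigger number, and it has no fair odds.

At the third table you win if the number of nonzero digits is even. This looks like tossing a coin. Yet for any finite list from which you draw your numbers, there is a single integer that beats everything on the list. The dealer has the same trouble, and again there are no fair odds.

The manager can load any finite automaton into the machine. We will show that these three tables already display everything that decides whether fair odds exist. The reason is a theorem about the integers. Feed a machine the multiples $xn$ of a random integer $n$. Once the leading digits, the length, and the residues of $n$ are taken into account, its answers for two sets of multipliers are \emph{independent}, unless some ratio of a multiplier from one set to a multiplier from the other belongs, up to a power of the base, to a finite list. The list depends only on the machine, however many multipliers are used.

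\section*{Applying game theory}

The multiplication game is due to B.~Ravikumar. Morrison \cite{Mo} showed that the first-digit game on the positive integers has a value by comparing it with a game on a compact group, and he asked how far the game can be solved under other winning conditions. Capraro and Morrison \cite{CM} point out that the comparison does not apply to general winning sets. They obtain a value by admitting finitely additive strategies and making an invariant mean part of the rules. We keep the ordinary mixed strategies.

Let $f(xy)$ be your payoff, where $f$ is a bounded real sequence, and put $f_x(n)=f(xn)$. The values of the game to you and to the casino are
\[
v_1(f)=\sup_\pi\inf_y\sum_x\pi_xf(xy),\qquad
v_2(f)=\inf_\pi\sup_x\sum_y\pi_yf(xy).
\]
Here $\pi$ is a probability vector, which may be taken to have finite support. The game \emph{has a value} if $v_1=v_2$.

An \emph{invariant mean} is a positive linear functional $\mm$ on bounded sequences with $\mm(1)=1$ and $\mm(f_x)=\mm(f)$ for all $x$. We will use the standard formulas
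\begin{equation}\label{means}
v_1(f)=\min_\mm\mm(f),\qquad v_2(f)=\max_\mm\mm(f).
\end{equation}
To see them, note first that $\mm(f)=\mm(\sum\pi_yf_y)$ gives $\mm\le v_2$. Multiplying independent choices from two strategies shows that $v_2$ is sublinear. Also $v_2(f)\le\sup f$, and playing uniformly on a long progression $1,x,\dots,x^k$ shows that $v_2(\pm(f_x-f))\le0$. So every linear functional below $v_2$ is an invariant mean, and the Hahn--Banach theorem gives the second formula. The first follows from $v_1(f)=-v_2(-f)$.

Now we describe the machines. Fix a base $b\ge2$. For a word $V$ in the digits $0,\dots,b-1$, write $|V|$ for its length and $[V]$ for the integer it represents. A \emph{referee} is a homomorphism $h$ from the monoid of words onto a finite monoid. A real sequence $f$ is \emph{automatic} if $f([V])$ depends only on $h(V)$ for some referee $h$. This is equivalent to the usual definition by finite automata \cite{AS}. The class is closed under pointwise operations and under passage to $f(xn+r)$. Bases $b$ and $b^k$ give the same class, so \emph{we assume throughout that $b$ is not a perfect power}.

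A statement holds \emph{almost everywhere} if there is a word $w$ such that it holds for all $n$ whose expansion contains $w$. Only $O(b^{(1-\delta)k})$ words of length $k$ avoid $w$, for some $\delta>0$, so the exceptions have density zero.

Call an automatic sequence $s$ \emph{structured} if there are a word $w$ and a modulus $m$ such that, whenever the expansion of $n$ contains $w$, the number $s(n)$ is determined by four data:
\begin{itemize}
\item the digits of $n$ through the first occurrence of $w$;
\item the digits of $n$ from the last occurrence of $w$ onward;
\item the number of digits modulo $m$;
\item the residue of $n$ modulo $m$.
\end{itemize}
The first two tables are structured. Every automatic $f$ has a \emph{structured part} $\bar f$, for which $f-\bar f$ is uncorrelated with all structured sequences. This decomposition is due, in a slightly different form, to Byszewski, Konieczny, and M\"ullner \cite{BKM}, building on \cite{Mu}. We will construct it in the form that we need.

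To play well one must know the joint behavior of $f(xn)$ for arbitrarily many $x$. For the sum of digits this was studied by Coquet and Solinas, and then by Dartyge and Tenenbaum \cite{DT}, whose estimates are effective in the multipliers. For general primitive automata, Lema\'nczyk and M\"ullner \cite{LM} control the correlation of $f(pn)$ and $f(qn)$ for two distinct large primes. M\"ullner and Shubin \cite{MS} prove independence results for primitive automata in coprime bases. Our Theorem~1 treats any number of multipliers and any automaton in one base. Theorem~2 uses it to characterize the automatic games that have a value, and Theorem~3 shows that no algorithm decides whether $v_1>0$ for an automatic winning set.

\section*{The analysis}

We begin by finding one group that carries the unstructured behavior of every referee.

\medskip\noindent\textbf{Very long words.}
Let $\Omega$ be the free profinite monoid on the digits, that is, the inverse limit of the monoids of all referees. It is compact and the words are dense in it. Referees, and hence automatic sequences, extend continuously to $\Omega$. We use some standard facts, for which see \cite{AC} and \cite[Section 2]{St}.

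The monoid $\Omega$ has a unique minimal ideal $J$, which consists of the elements that have every word as a factor. Each referee maps $J$ onto the minimal ideal of its own monoid. It follows that two automatic sequences agree on $J$ exactly when they agree almost everywhere.

By the Rees--Suschkewitsch theorem, the minimal ideal of $\Omega$ or of a finite monoid can be written as a set of triples (row, group element, column), with product
\[
(i,k,l)(i',k',l')=(i,\,kP(l,i')k',\,l')
\]
for a matrix $P$ of group elements. Right multiplication by any element of the monoid preserves the row, and left multiplication preserves the column. Fix an idempotent $e\in J$. Then $G=e\Omega e$ is a profinite group with identity $e$, and the product formula gives the following.
\begin{itemize}
\item[(R)] Every element of $J$ has the form $\alpha e\beta$. As $\gamma$ runs through $G$, the element $\alpha\gamma\beta$ runs exactly once through the elements with the same row and column as $\alpha e\beta$. If $\alpha e\beta=\alpha'e\beta'$, then $\alpha'e=\alpha\gamma$ and $e\beta'=\gamma^{-1}\beta$ for some $\gamma\in G$.
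\end{itemize}
The same holds in the monoid of a referee $h$, with $h(e)$ and $h(G)$ in place of $e$ and $G$.

If $b^m\equiv1\pmod q$, then $\chi_{m,q}(V)=(|V|\bmod m,\ [V]\bmod q)$ is a homomorphism into a finite group, because $[UV]=[U]b^{|V|}+[V]$. Let $\Gamma\subset G$ be the common kernel of these maps. An element $\gamma\in\Gamma$ has the same length and the same value as $e$ modulo \emph{every} integer. For the value modulo a power of $b$, this is because $\gamma=\gamma e$ ends in the same digits as $e$.

Call a subgroup $N$ \emph{admissible} if it is open in $\Gamma$ and normal in $G$. Each referee has an admissible \emph{kernel} $\{\gamma\in\Gamma:h(\gamma)=h(e)\}$. Conversely, every admissible $N$ is such a kernel. Indeed, start with a referee whose kernel lies in $N$, and collapse each set $h(\alpha N\beta)$ to a point. By (R) and normality these sets partition the minimal ideal, so this is a congruence, and the quotient referee has kernel $N$.

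\medskip\noindent\textbf{The structured part.}
An automatic sequence $f$ is \emph{$N$-invariant} if $f(\alpha\gamma\beta)=f(\alpha e\beta)$ for all $\alpha,\beta\in\Omega$ and $\gamma\in N$. For example, $f$ is invariant under the kernel of its referee. Using Haar probability measure on an admissible $N$, define
\[
(\Av_Nf)(\alpha e\beta)=\int_Nf(\alpha\gamma\beta)\,d\gamma .
\]
By (R), the right side depends only on the image of $\alpha e\beta$ under a referee for $f$. It is unaffected by leading zeros. So it defines an automatic sequence almost everywhere, and identities between such sequences will be understood in that sense. Directly from the definition,
\begin{equation}\label{av}
\Av_N\Av_{N'}=\Av_{NN'},\qquad
\Av_N(fg)=f\Av_Ng\quad\text{if $f$ is $N$-invariant.}
\end{equation}
We put $\bar f=\Av_\Gamma f$.

The $\Gamma$-invariant sequences are exactly the structured ones. Suppose that $s$ is $\Gamma$-invariant, with referee $h$. By compactness there is a $\chi=\chi_{m,q}$ with $h(G\cap\ker\chi)=h(\Gamma)$. Let $h'=(h,\chi)$ and choose a word $w$ with $h'(w)=h'(e)$. Two expansions that contain $w$ and have the same four data, with modulus $mq$, have images under $h'$ in the same row and column. These images are therefore $h'(\alpha e\beta)$ and $h'(\alpha\gamma\beta)$ with $\gamma\in G$, and the last two data give $\chi(\gamma)=1$. Hence $h(\gamma)\in h(\Gamma)$, and $s$ takes the same value on both. For the converse, approximate $\alpha e\gamma e\beta$ and $\alpha ee\beta$, where $\gamma\in\Gamma$, by words $AWZWB$ and $AWWB$. When $W$ is close to $e$ and $Z$ is close to $\gamma$, these words have the same four data.

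Next, there is a $\delta>0$, depending on $f$, such that
\begin{equation}\label{sum}
\sum_{n\le X}\bigl(f(n)-\bar f(n)\bigr)=O(X^{1-\delta}).
\end{equation}
Take a referee $h$ for both sequences and a nonempty word $w$ with $h(w)=h(e)$. Represent each element of $h(\Gamma)$ by one word whose length is a multiple of $|w|$. Pad these words with copies of $w$ until they have a common length, and call them special. For fixed words $A,B$, the sum of $(f-\bar f)(AZB)$ over the special words $Z$ is zero.

Now sum over the words consisting of a fixed prefix and $k$ free digits. Cut the free digits into blocks of the common length, and group together words that differ only in their first special block. Each group contributes zero, and $O(b^{(1-\delta)k})$ words have no special block. The integers up to $X$ split into $O(1)$ such families for each $k\le\log_bX+1$, which proves \eqref{sum}.

Applying \eqref{sum} to $fs$ shows that $f-\bar f$ is uncorrelated with every structured $s$. This property determines $\bar f$ outside a set of density zero.

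\medskip\noindent\textbf{Multiplication.}
Fix a positive integer $x$. Multiplying a word $V$ by $x$ with incoming carry $c\ge0$ produces a word $\mu(V,c)$ of the same length and an outgoing carry $c'$:
\begin{equation}\label{carry}
x[V]+c=c'b^{|V|}+[\mu(V,c)].
\end{equation}
This takes finite memory, so it extends continuously to $\Omega$. For carries less than $x$ its inverse is long division, which also extends.

Let $I_V$ be the closed interval of length $b^{-|V|}$ with left endpoint $0.V$. Dividing \eqref{carry} by $b^{|V|}$ gives a useful rule.
\begin{itemize}
\item[(C)] If $xI_V\subset j+I_Z$ for an integer $j$ and a word $Z$, then for every $c<x$ the outgoing carry is $j$ and $\mu(V,c)$ begins with $Z$.
\end{itemize}

Since $e$ contains long blocks of zeros, its outgoing carry $c_0<x$ does not depend on the incoming one. Therefore $\mu(\gamma)=\mu(\gamma,c_0)$ is a homomorphism on $G$, and long division shows that it is injective. The idempotent $e'=\mu(e)$ has every word as a factor, by (C), so $e'\in J$. Define $G'$ and $\Gamma'$ from $e'$ as we defined $G$ and $\Gamma$ from $e$. Reading \eqref{carry} modulo all integers prime to $b$ shows that $\mu(\gamma)\in\Gamma'$ exactly when $\gamma\in\Gamma$.

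In fact $\mu(\Gamma)=\Gamma'$. Divide $\gamma'\in\Gamma'$ by $x$, starting with remainder $c_0$. Since $\gamma'$ has the same length and value as $e'$ modulo every integer, the final remainder is the same as for $e'$, namely $c_0$. From $\gamma'=e'\gamma'e'$ we see that the quotient $\gamma$ satisfies $\gamma=e\gamma e$. Thus $\gamma\in G$ and $\mu(\gamma)=\gamma'$.

By (R) we can write $e'=\tau\tau'$ with $\tau\in\Omega e$ and $\tau'\in e\Omega$, and idempotence forces $\tau'\tau=e$. Then $\gamma\mapsto\tau\gamma\tau'$ is an isomorphism from $G$ to $G'$ taking $\Gamma$ to $\Gamma'$. Define $\sigma_x$ by $\mu(\gamma)=\tau\sigma_x(\gamma)\tau'$. It is an injective endomorphism of $G$ that restricts to an automorphism of $\Gamma$.

Now multiply $(\alpha e)\gamma(e\beta)$ by $x$ with incoming carry $r$, and write the last carry in front. We find elements $\alpha',\beta'$, depending on $\alpha,\beta,x,r$, such that for every automatic $f$ and every $\gamma\in G$,
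\begin{equation}\label{key}
\text{the sequence $f(xn+r)$ takes the value $f(\alpha'\sigma_x(\gamma)\beta')$ at $\alpha\gamma\beta$.}
\end{equation}
For admissible $N$ put $N_x=\sigma_x^{-1}(N)$. This subgroup is admissible, and the operation preserves indices, intersections, and products. By \eqref{key}, if $f$ is $N$-invariant then $f(xn+r)$ is $N_x$-invariant. Also the structured part of $f(xn+r)$ is $\bar f(xn+r)$, and
\begin{equation}\label{cov}
(\Av_Nf)_x=\Av_{N_x}f_x .
\end{equation}

We need two more identities:
\begin{equation}\label{action}
(N_x)_y=N_{xy},\qquad N_b=N.
\end{equation}
Call $f$ \emph{$N$-exact} if, for every $\alpha,\beta$, the level sets of $\gamma\mapsto f(\alpha\gamma\beta)$ on $\Gamma$ are the cosets of $N$. Such a sequence exists by (R): apply a referee with kernel $N$ to the expansion of $n$, and label the outputs by distinct real numbers. By \eqref{key}, $f_x$ is then $N_x$-exact. So $f_{xy}$ is exact for both $(N_x)_y$ and $N_{xy}$. Since multiplication by $b$ appends a zero, $f_b$ is exact for both $N_b$ and $N$. This proves \eqref{action}.

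Thus $N_x$ depends only on the class of $x$ in $\Lambda=\Q_+/\langle b\rangle$. This group is free abelian, because $b$ is not a perfect power. For a finite set $E$ of classes of integers put
\[
N_E=\bigcap_{x\in E}N_x,\qquad H(E)=\log_2[\Gamma:N_E],
\]
with $N_\emptyset=\Gamma$. Since $H(xE)=H(E)$, clearing denominators extends $H$ to a translation-invariant function on all finite subsets of $\Lambda$. It counts the bits of unstructured information in the referee's answers for the multipliers in $E$.

\section*{Separating the multipliers}

Suppose that $N\ne\Gamma$. Our next aim is to change the answer for one multiplier without changing it for the smaller ones. This will prove the following.
\begin{itemize}
\item[(G)] Every finitely generated subgroup of $\Lambda$ has a subgroup of finite index in which all finite sets $E$ satisfy $H(E)\ge|E|$.
\end{itemize}

\noindent\textbf{Rectangles.}
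Two heads $\alpha,\alpha'\in e\Omega$ and two tails $\beta,\beta'\in\Omega e$ determine a \emph{rectangle}
\[
\langle\alpha,\alpha';\beta,\beta'\rangle
=(\alpha\beta)(\alpha'\beta)^{-1}(\alpha'\beta')(\alpha\beta')^{-1}\in G.
\]
Every homomorphism from $\Omega$ to a group kills it, so it lies in $\Gamma$. Rectangles at any other idempotent of $J$ are defined in the same way. If the two tails send out the same carry $j$ under multiplication by $x$, then
\begin{equation}\label{murect}
\mu\langle\alpha,\alpha';\beta,\beta'\rangle
=\langle\mu(\alpha,j),\mu(\alpha',j);\mu(\beta,c_0),\mu(\beta',c_0)\rangle,
\end{equation}
a rectangle at $e'$.

Let $h$ have kernel $N$ and choose $w$ with $h(w)=h(e)$. An element $\gamma\in\Gamma$ belongs to $N_x$ exactly when $h(\mu(\gamma))=h(e')$. For words $B,U$ containing $w$, let $P(B,U)$ be the Rees matrix entry for the column of $h(B)$ and the row of $h(U)$. It does not change when $B$ is extended on the left or $U$ on the right. Put
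\[
\rho_{B,B'}(U)=P(B,U)P(B',U)^{-1}.
\]
Take a rectangle, at any idempotent of $J$, whose heads end in $B,B'$ and whose tails begin with $U,U'$, where all four words contain $w$. In Rees coordinates its image under $h$ is conjugate to $P(B,U)P(B',U)^{-1}P(B',U')P(B,U')^{-1}$. Hence
\begin{equation}\label{test}
\text{$h$ kills the rectangle}\iff\rho_{B,B'}(U)=\rho_{B,B'}(U').
\end{equation}

\medskip\noindent\textbf{Some rectangle survives.}
Let $x>1$ be prime to $b$. We claim that $N$ and $N_x$ cannot both contain all rectangles at $e$.

Suppose that they do, and put $\psi(\alpha)=h(e\alpha e)$. The rectangle $\langle eA,e;Ue,e\rangle$ gives $\psi(AU)=\psi(A)\psi(U)$. So $\psi$ is a homomorphism from $\Omega$ to the finite group $h(G)$, and it agrees with $h$ on $G$. For $\gamma\in N_x$ we have $\psi(\mu(\gamma))=\psi(\tau\tau')=\psi(e')=1$.

Write $(n)_L$ for the expansion of $n$ padded to length $L$, and for large $L$ put
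\[
\Delta(n)=\psi((n)_L)^{-1}\psi((n+1)_L).
\]
The common prefix cancels, so $\Delta(n)$ depends only on the suffix that starts at the last digit different from $b-1$. By (C) there are words $U,U'$ that send out the carries $0$ and $1$. Apply $\psi\circ\mu$ to $\langle e(n)_L,e(0)_L;Ue,U'e\rangle$, with $L$ large. The contributions of the tails cancel, and that of the initial $e$ is a conjugation. We are left with
\[
\psi((xn)_L)\,\psi((0)_L)^{-1}\,\psi((1)_L)\,\psi((xn+1)_L)^{-1}=1,
\]
which says that $\Delta(xn)=\Delta(0)$. Every suffix occurs in some multiple of $x$, and therefore
\begin{equation}\label{delta}
\Delta(n)=\Delta(0)\quad\text{for all $n$.}
\end{equation}
It follows that $\psi(V)=\psi(0)^{|V|}\Delta(0)^{[V]}$. This depends only on the length and value of $V$ modulo the order of $h(G)$. So $\psi$ kills $\Gamma$, contrary to $N\ne\Gamma$.

Replacing $N$ by $N_x$ does not change $H$. We may therefore assume that some rectangle is not in $N$. Under $h$, any head has the same image as some $ewA$ and any tail has the same image as some $Uwe$. By \eqref{test}, some function $\rho_{B,B'}$ is not constant.

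\medskip\noindent\textbf{Bringing the heads and tails close together.}
We can arrange that $B,B'$ have a common length $k$ and that, for one prime $p\mid b$,
\begin{equation}\label{heads}
[B]\equiv[B']\quad\text{modulo the largest divisor of $b^k$ prime to $p$.}
\end{equation}
Extend $B$ and $B'$ to the left by independent random digits, obtaining two elements of $\Z_b=\prod_{p\mid b}\Z_p$. Pass from one to the other by changing one component at a time. Each intermediate element is uniformly distributed on an open set, so almost surely its expansion contains $w$. Keep the last $k$ digits of each, with $k$ large. Since $\rho_{B,B''}=\rho_{B,B'}\rho_{B',B''}$, one of the steps has a nonconstant function, and we take its endpoints as $B,B'$. Write $\rho$ for this function.

There is a point $z\in[0,1]$ such that every neighborhood of $z$ contains intervals $I_U,I_{U'}$, with $U,U'$ containing $w$ and $\rho(U)\ne\rho(U')$. Indeed, every open subinterval of $[0,1]$ contains some $I_U$ with $U$ containing $w$. If there were no such $z$, the values of $\rho$ near each point would define a locally constant function on $[0,1]$, which must be constant. Since extending $U$ shrinks $I_U$ without changing $\rho(U)$, the function $\rho$ would be constant too.

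Call a real number \emph{bad} if its fractional part is not in the interior of any $I_Z$ with $Z$ containing $w$. A bad fractional part cannot lie in $I_V$ if $V$ contains $w01$. Covering $[0,1]$ by intervals $I_V$ of a common length comparable to $1/d$, we obtain constants $K,\delta>0$ such that
\begin{equation}\label{bad}
\text{at most $Kd^{1-\delta}$ points of any coset of $\tfrac1d\Z/\Z$ in $\R/\Z$ are bad.}
\end{equation}

\medskip\noindent\textbf{A rectangle seen by only one multiplier.}
Let $\mathcal P$ be a finite set of primes that omits $p$ and contains the other prime factors of $b$. Choose $R$ so large that
\begin{equation}\label{choice}
K\Bigl(\prod_{\ell\in\mathcal P}(1-\ell^{-R\delta/2})^{-2}-1\Bigr)<b^{-k}.
\end{equation}
Let $E$ be any finite set of $R$th powers of integers whose prime factors lie in $\mathcal P$, and let $x$ be its largest element.

Choose $j$ uniformly from $\{0,\dots,x-1\}$. For another element $y\in E$, write $y/x=a/d$ in lowest terms. Then $a<d$, and both are $R$th powers. Modulo $1$, the number $y(j+z)/x$ is uniform on a coset of $\frac1d\Z/\Z$. By \eqref{bad} it is bad with probability at most $Kd^{-\delta}\le K(ad)^{-\delta/2}$. By \eqref{choice}, these probabilities add up to less than $b^{-k}$. On the other hand, the congruence $j\equiv[B]\pmod{\gcd(x,b^k)}$ has probability at least $b^{-k}$. Fix a $j$ that satisfies it and makes none of these numbers bad.

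Since $p\nmid x$, \eqref{heads} lets us find words $A,A'$ of length $k$ with
\[
x[A]+j\equiv[B],\qquad x[A']+j\equiv[B']\pmod{b^k}.
\]
Choose $I_U,I_{U'}$ very close to $z$ with $\rho(U)\ne\rho(U')$. Then choose words $V,V'$ with $xI_V\subset j+I_U$ and $xI_{V'}\subset j+I_{U'}$, and let
\[
\gamma=\langle eA,eA';Ve,V'e\rangle .
\]

Multiply by $x$. By (C) both tails send out the carry $j$, and their images begin with $U$ and $U'$. The images of the heads end in $B$ and $B'$. By \eqref{murect} and \eqref{test}, $\gamma\notin N_x$.

Multiply instead by another $y\in E$. The point $y(j+z)/x$ is interior to some $j_y+I_Z$, with $j_y$ an integer and $Z$ containing $w$. If $I_U,I_{U'}$ were chosen close enough to $z$, then this interval contains both $yI_V$ and $yI_{V'}$. So the tails send out the same carry, and both images begin with $Z$. Under $h$ they have the same row, and the rectangle is killed. Hence $\gamma\in N_y$.

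We have shown that $N_E$ is a proper subgroup of $N_{E\setminus\{x\}}$, and induction gives $H(E)\ge|E|$. The numbers $\ell^R$ with $\ell\in\mathcal P$ generate a subgroup of finite index in the subgroup of $\Lambda$ generated by $\mathcal P\cup\{p\}$. Since $\mathcal P$ can be as large as we please, (G) follows.

\section*{Proving independence}

The bound (G) is weak, but it holds for \emph{every} admissible $N\ne\Gamma$. We will improve it and then apply it to the information that two sets of multipliers have in common.

In this argument we write $\Lambda$ additively, as $\Z\oplus\Z\oplus\cdots$. Order its elements by the sum of their coordinates, breaking ties lexicographically. Put $H(E\mid D)=H(E\cup D)-H(D)$. After clearing denominators we have
\begin{align*}
H(E\mid D)&=\log_2[N_DN_E:N_E],\\
H(E)+H(F)-H(E\cup F)&=\log_2[\Gamma:N_EN_F].
\end{align*}
The first quantity can only decrease as $D$ grows. For a single point $u$, the number $H(u\mid D)$ is the logarithm of a divisor of $[\Gamma:N]$. Call $E$ and $F$ \emph{independent} if the second quantity is zero.

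\medskip\noindent\textbf{One bit for every multiplier.}
Let $\eta$ be the least value of $H(0\mid D)$ over finite sets $D$ of negative elements. It is attained at some $D_0$, which lies in $\Z^d$ for some $d\ge1$. Adding the elements of a finite set $E\subset\Lambda$ in increasing order gives
\begin{equation}\label{chain}
\eta|E|\le H(E)\le\eta|E|+H(0)\,\#\{u\in E:u+D_0\not\subset E\}.
\end{equation}
For large cubes $T\subset\Z^d$ this says $H(T)=\eta|T|+o(|T|)$. If $N\ne\Gamma$, then (G) forces $\eta>0$. But $\eta$ is the binary logarithm of an integer, so $\eta\ge1$. Thus $H(E)\ge|E|$ for all finite $E\subset\Lambda$.

Apply this to the admissible subgroup $N'=N_EN_F$. If the sets $E,F$ of classes of integers are not independent, then for every finite set $T$ of classes of integers,
\begin{equation}\label{shared}
\log_2[\Gamma:N'_T]\ge|T|,\qquad\text{where}\quad
N'_T=\bigcap_{t\in T}N_{t+E}N_{t+F}.
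\end{equation}
When we use this, $T$ will be a large cube of $\Z^d$, translated so that it consists of classes of integers.

\medskip\noindent\textbf{Only $d$ directions matter.}
Suppose that $E$ lies in one coset of $\Z^d$ and that $F$ misses this coset. Then $T+E$ and $T+F$ are disjoint, and \eqref{chain} gives
\[
\log_2[\Gamma:N_{T+E}N_{T+F}]=o(|T|).
\]
Since $N_{T+E}N_{T+F}\subset N'_T$, the bound \eqref{shared} fails for large $T$. So $E$ and $F$ are independent. It follows that $H$ is additive over the cosets of $\Z^d$, and independence can be tested one coset at a time.

\medskip\noindent\textbf{A cube keeps most of its information.}
We claim that a large enough cube $Q\subset\Z^d$ satisfies
\begin{equation}\label{cube}
H(Q\mid D)\ge(\eta-\tfrac12)|Q|\quad\text{for every finite $D\subset\Z^d\setminus Q$.}
\end{equation}
In the nonnegative orthant of $\Z^d$, each point $u$ has finitely many predecessors. Let $\varphi(u)\ge\eta$ be the value of $H(u\mid\cdot)$ on this set of predecessors. The function $\varphi$ takes finitely many values. By Dickson's lemma, each of its level sets has finitely many minimal points in the coordinatewise order. So every $u$ is $u_0+t$, where $t$ is in the orthant, $u_0$ is in a fixed finite set, and $\varphi(u_0)=\varphi(u)$. Translating the predecessors of $u_0$ by $t$, we see that $\varphi(u)=H(u\mid D_u)$ for a set $D_u$ of predecessors of $u$ lying within a fixed distance $r$ of $u$, in the maximum norm.

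Let $Q$ have side $L$. Translate $Q\cup D$ into the orthant and choose a finite initial segment $Y$ of the orthant that contains it. Then $H(Y)=\sum_{u\in Y}\varphi(u)$. Compute $H(Y\setminus Q)$ in the same order. A point farther than $r$ from $Q$ still contributes $\varphi(u)$, and any other point contributes at most $H(0)$. Subtracting,
\[
H(Q\mid D)\ge H(Q\mid Y\setminus Q)\ge\eta L^d-H(0)\bigl((L+2r)^d-L^d\bigr).
\]
For large $L$ this proves \eqref{cube}.

\medskip\noindent\textbf{The finite list.}
Let $S=Q-Q$. We claim that $E$ and $F$ are independent whenever $E-F$ misses $S$.

Suppose not. We may assume that $E$ and $F$ consist of classes of integers and lie in one coset of $\Z^d$. Take $T$ with side a large multiple of $L$, and put $T^+=T+(E\cup F)$. This set contains a translate of $T$, which we tile by translates $Q_i$ of $Q$.

For $t\in T$, no $Q_i$ meets both $t+E$ and $t+F$. Hence $N_{T^+\setminus Q_i}$ is contained in $N_{t+E}$ or in $N_{t+F}$. As this holds for each $t$, it is contained in $N'_T$. In the group
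\[
\Gamma/N_{T^+}\subset\prod_{u\in T^+}\Gamma/N_u
\]
the images of the subgroups $N_{T^+\setminus Q_i}$ are supported on the disjoint sets $Q_i$, so they generate their direct product. By \eqref{cube}, each has order at least $2^{(\eta-1/2)|Q|}$. Together with \eqref{shared}, this gives
\[
H(T^+)=\log_2[\Gamma:N'_T]+\log_2[N'_T:N_{T^+}]\ge(\eta+\tfrac12)|T|.
\]
But \eqref{chain} gives $H(T^+)=\eta|T|+o(|T|)$. This contradiction proves the claim.

\medskip
Now let $a$ be any automatic sequence and let $N$ be the kernel of its referee. A function $f$ of finitely many sequences $a(xn+r)$ with $x\in E$ is $N_E$-invariant. If $g$ is $N_F$-invariant and $N_EN_F=\Gamma$, then \eqref{av} gives $\Av_{N_E}g=\bar g$, and so
\[
\overline{fg}=\Av_\Gamma(f\Av_{N_E}g)=\bar f\,\bar g .
\]
Returning to multiplicative notation and using \eqref{sum}, we have proved our main result.

\begin{theorem}
Let $a$ be automatic in base $b$, where $b$ is not a perfect power. There is a finite set $S$ of positive rationals with the following property. Let $E,F$ be finite sets of positive integers such that no ratio $x/y$ with $x\in E$ and $y\in F$ lies in $S\langle b\rangle$. If $f(n)$ is any real function of finitely many terms $a(xn+r)$ with $x\in E$ and $r\ge0$, and $g(n)$ is such a function for $F$, then
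\[
\overline{fg}=\bar f\,\bar g\quad\text{almost everywhere.}
\]
In particular, for every $k$, if $x_i/x_j\notin S\langle b\rangle$ whenever $i\ne j$, then for all $r_1,\dots,r_k\ge0$,
\[
\sum_{n\le X}\prod_{i=1}^ka(x_in+r_i)
=\sum_{n\le X}\prod_{i=1}^k\bar a(x_in+r_i)+O(X^{1-\delta}).
\]
The set $S$ depends only on $a$ and $b$. The number $\delta>0$ and the implied constant may also depend on the $x_i$ and $r_i$.
\end{theorem}

We regard $S$ as a symmetric subset of $\Lambda$ containing $1$, and we say that $x$ is \emph{near} $y$ if $x/y\in S$.

\section*{Solving the (structured) game}

Call a bounded sequence $u$ \emph{negligible} if $v_2(|u|)=0$, or equivalently if $\mm(|u|)=0$ for every invariant mean. A set is negligible if its indicator is.

If $\theta$ is a homomorphism from the positive integers to a compact abelian group, with dense image, then uniqueness of Haar measure gives
\begin{equation}\label{haar}
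\mm(\phi\circ\theta)=\int\phi
\end{equation}
for every continuous $\phi$ and every invariant mean. For the circle $\R_+/\langle b\rangle$ this is Benford's law. The integers that avoid a given word are mapped into a closed null subset of this circle. So a bounded sequence that vanishes almost everywhere is negligible. The nonmultiples of a given integer are negligible as well. So is each level set of a nonzero homomorphism to $(\Q,+)$, since it has infinitely many disjoint preimages under dilations.

Let $s$ be structured, with word $w$ and modulus $m$. Replace $m$ by a multiple for which a referee of $s$ sends $m$ zeros to an idempotent. Then $s(b^mn)=s(n)$ whenever $b^m\mid n$. For a prime $p\mid b$ put $\nu_p(n)=\ord_p(n)/\ord_p(b)$, and for $L\ge1$ let
\[
C_p(L)=\{n:\ mb^m\mid n,\ \ \nu_\ell(n)\ge\nu_p(n)+L\text{ for every other prime }\ell\mid b\}.
\]
These are the products in which $p$ is the scarce prime. For fixed $L$ they partition the positive integers, apart from a negligible set. Changing $L$ or applying a dilation alters each of them only negligibly. Say that an invariant mean has \emph{type $p$} if it gives mass $1$ to $C_p(L)$. Then every invariant mean is a convex combination of means of these types. Each type occurs, by \eqref{means}, because every finite set has a dilate inside $C_p(1)$.

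For a mean of type $p$, the game takes place on the compact group
\[
K_p=\bigl(\R_+/\langle b^m\rangle\bigr)\times\bigl(\Q_p^\times/\langle b^m\rangle\bigr).
\]
The map $\theta_p(n)=(n,n)$ has dense image, by weak approximation and the fact that a closed subsemigroup of a compact group is a group. Represent a point of $K_p$ by $(\xi,\zeta)$ with $1\le\xi<b^m$ and $m\le\nu_p(\zeta)<2m$. Let $\tilde\zeta\in\Z_b$ have component $\zeta$ at $p$ and component $0$ at the other primes.

For Haar-almost every point, $\xi$ is irrational and the expansions of both $\xi$ and $\tilde\zeta$ contain $w$. Only the statement about $\tilde\zeta$ needs comment. Let $b'$ be the part of $b$ prime to $p$, and choose $j$ with $b^j\ge(b')^{j+|w|}$. Take $\zeta$ uniformly in $\Z_p$. Given any number of final digits of $\tilde\zeta$, the block of $j+|w|$ digits before them is uniform on one residue class modulo $(b')^{j+|w|}$. That class contains a block beginning with $w$. So each successive block contains $w$ with conditional probability at least $b^{-j-|w|}$, and almost surely one of them does.

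Write $n\in C_p(L)$ as $b^{mi}n'$ with $m\le\nu_p(n')<2m$. Then $s(n)=s(n')$, $\theta_p(n)=\theta_p(n')$, and $m\mid n'$. Suppose that $L$ is large and $\theta_p(n)$ is close to a point $(\xi,\zeta)$ of the kind just described. Then $n'$ begins with the digits of $\xi$, ends with the digits of $\tilde\zeta$, and has the same length modulo $m$ as the integer part of $\xi$. This fixes all four data, so $s(n)$ has a fixed value $F_p(\xi,\zeta)$.

The bounded function $F_p$ is locally constant on an open set of full measure. A compact subset of nearly full measure is covered by finitely many neighborhoods on which the preceding conclusion holds, with one common $L$. A partition of unity and \eqref{haar} now give
\begin{equation}\label{ben}
\mm(s)=\int_{K_p}F_p\qquad\text{for every mean $\mm$ of type $p$.}
\end{equation}
When $s=\bar f$, we call this integral the \emph{Benford average} $\Ben_p(f)$. By \eqref{means},
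\begin{equation}\label{strval}
v_1(\bar f)=\min_{p\mid b}\Ben_p(f),\qquad v_2(\bar f)=\max_{p\mid b}\Ben_p(f).
\end{equation}
At the first table $F_p$ depends only on the digits of $\xi$, and $\Ben_2=\Ben_5$ is the Benford measure of your winning set. At the second table $\Ben_2=1$ and $\Ben_5=0$.

\section*{Solving the original game}

Now let $f$ be any automatic payoff. A \emph{coboundary} is a sequence $u_x-u$ with $u$ automatic. Either player can average a coboundary away, and by \eqref{means} neither coboundaries nor negligible sequences affect the two values. Write $f\sim g$ if $f-g$ is a finite sum of coboundaries plus a negligible sequence.

\medskip\noindent\textbf{Reducing to noise.}
We first show that $f\sim\bar f+g$ for an automatic sequence $g$ such that
\begin{equation}\label{noise}
\bar g=0,\qquad g_b=g,\qquad\overline{g_xg_y}=0\quad\text{whenever $x\ne y$ in $\Lambda$.}
\end{equation}
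Let $u=f-\bar f$ be $N$-invariant, and let $S$ be the finite list for $N$. The operators $\Pi_x=\Av_{N_x}$ are commuting projections. For a finite nonempty set $A$ of classes of integers, say that a sequence has \emph{shape $A$} if it is fixed by $\Pi_x$ for $x\in A$ and killed by every other $\Pi_x$. Such a sequence has structured part zero. So does the product of two sequences of different shapes: apply a $\Pi_x$ that fixes one and kills the other, and use \eqref{av}.

Choose an integer $x_0$ such that $x_0S$ consists of classes of integers. For $A\subset x_0S$ put
\[
u^A=\prod_{x\in A}\Pi_x\prod_{x\in x_0S\setminus A}(1-\Pi_x)\,u_{x_0}.
\]
Then $u_{x_0}=\sum_Au^A$, and the terms with $x_0\notin A$ vanish. If $x\notin x_0yS$, then $N_xN_{x_0y}=\Gamma$, so $\Pi_xu_{x_0y}=\overline{u_{x_0y}}=0$. Together with \eqref{cov}, this shows that $(u^A)_y$ has shape $yA$ for every positive integer $y$ and nonempty $A$.

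Choose integers $y_A$ so that $y_AA=y_{A'}A'$ whenever $A$ and $A'$ are translates in $\Lambda$, and let $g^0=\sum_A(u^A)_{y_A}$. Then $u\sim g^0$. Since $\Lambda$ has no torsion, no finite nonempty set is fixed by a nontrivial translation. So for $x\ne y$ in $\Lambda$, the terms of $g^0_x$ and $g^0_y$ have no shape in common. Finally, let $g$ be the average of $g^0_{b^j}$ over $m\le j<2m$, where a referee of $g^0$ sends $m$ zeros to an idempotent. This preserves the shapes and makes $g_b=g$, proving \eqref{noise}.

\medskip\noindent\textbf{Exploiting the noise.}
For an invariant mean $\mm$, put $\mm'(u)=\mm(\bar u)$. This is a positive normalized functional on automatic sequences, and by \eqref{cov} it is invariant under dilations. As in the proof of \eqref{means}, it lies between $v_1$ and $v_2$. Taking $\mm$ of type $p$ gives
\begin{equation}\label{between}
v_1(f)\le\Ben_p(f)\le v_2(f).
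\end{equation}

Suppose that $g$ is not negligible, and choose $\mm$ with $\mm(g^2)>0$. On $J$, the function $\overline{g^2}$ is an average over a fixed finite number of cosets, so it is at least a fixed positive multiple of $g^2$. Hence $\mm'(g^2)>0$. Let $S$ now be the list that Theorem~1 gives for $g$, and write $\|g\|=\sup|g|$.

Take any strategy $\pi$ of finite support. Join two elements of $\Lambda$ if some element is near both. This graph has degree less than $|S|^2$, so it can be properly colored with $|S|^2$ colors. Hence there is a finite set $T$ of classes of integers, with $\pi(T)\ge|S|^{-2}$, such that nothing is near two members of $T$. Form the nonnegative sequences
\[
R^\pm=\prod_{t\in T}\Bigl(1\pm\frac{g_t}{\|g\|}\Bigr).
\]
Theorem~1 gives $\overline{R^\pm}=1$. If $y$ is near no member of $T$, it also gives $\overline{g_yR^\pm}=0$. If $y$ is near $t\in T$, apply it with $E=\{y,t\}$ and $F=T\setminus\{t\}$ to get
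\[
\overline{g_yR^\pm}=\pm\,\overline{g_yg_t}/\|g\|.
\]
By \eqref{noise} this vanishes unless $y=t$ in $\Lambda$. Adding up,
\[
\mm'\Bigl(R^\pm\sum_y\pi_y(\bar f+g)_y\Bigr)
=\mm(\bar f)\pm\pi(T)\frac{\mm'(g^2)}{\|g\|}.
\]
Since $R^\pm\ge0$ and $\mm'(R^\pm)=1$, the left side lies between the infimum and the supremum of $\sum_y\pi_y(\bar f+g)_y$. Put $c=\mm'(g^2)/(|S|^2\|g\|)$, a positive number that does not depend on $\pi$. We conclude that
\[
v_1(f)\le\mm(\bar f)-c<\mm(\bar f)+c\le v_2(f).
\]

So if the game has a value, then $g$ is negligible and $f\sim\bar f$. When $f\sim\bar f$, both values are given by \eqref{strval}. Together with \eqref{between}, this answers the question for every machine.

\begin{theorem}
Let the real payoff $f$ be automatic in base $b$, where $b$ is not a perfect power. Then
\[
v_1(f)\le\min_{p\mid b}\Ben_p(f)\le\max_{p\mid b}\Ben_p(f)\le v_2(f).
\]
The multiplication game with payoff $f$ has a value if and only if
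\begin{itemize}
\item[\rm(a)] the Benford averages $\Ben_p(f)$ agree for all primes $p\mid b$, and
\item[\rm(b)] $f-\bar f$ is a negligible sequence plus a finite sum of sequences $u(xn)-u(n)$ with $u$ automatic.
\end{itemize}
In that case the value is the common Benford average.
\end{theorem}

Thus an automatic game that has a value is one of Morrison's compact group games, apart from terms that either player can average away. The coboundaries do occur, even in games that are simply won or lost. In base ten, let $s(n)$ indicate that $n$ begins with 1, and let $u(n)$ indicate that $n$ begins with 1 and has an even number of nonzero digits. Then $u(n)+s(3n)-u(3n)$ takes only the values 0 and 1. It involves the parity rule of the third table, but the game has value $\log_{10}2$.

\section*{The tiling game}

How complicated can a game without a value be? Fix a prime $\ell$, and let $t(n)$ be the number of nonzero digits of $n$ modulo $\ell$. This is itself a referee, with values in $\Z/\ell\Z$. Its kernel $N$ is not $\Gamma$. Otherwise $N$ and $N_x$ would contain every rectangle, and \eqref{delta} would apply with $\psi=t$, whereas $t(1)-t(0)=1$ and $t(2)-t(1)=0$.

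Hence $[\Gamma:N]=\ell$. The number $\eta$ is positive and is the logarithm of a divisor of $\ell$, so $[\Gamma:N_E]=\ell^{|E|}$ for every $E$. Thus $\Gamma$ maps onto $\prod_{x\in E}\Gamma/N_x$. Since $t_x$ is $N_x$-exact and the words are dense in $\Omega$, we reach the following conclusion. \emph{For any finite set of multipliers that are distinct in $\Lambda$, the values $t(xy)$ can be prescribed arbitrarily by choosing the positive integer $y$.}

With $\ell=2$ this explains the third table, where $v_1=0$ and $v_2=1$. It also shows why Theorem~1 needs a list that depends on the machine. For $t$ itself the list $S=\{1\}$ will do. But in base ten the sequence $a(n)=(-1)^{t(n)}+(-1)^{t(7n)}$ has structured part zero, while $a(n)a(7n)$ has mean $1$.

Now take a finite set of Wang tiles, which are unit squares with colored edges that must match. Choose $\ell$ at least as large as the number of tiles, and assign a tile to each element of $\Z/\ell\Z$ so that every tile is used. Fix two primes $p_1,p_2$ that do not divide $b$. You win on the product $n$ if tile $t(n)$ fails to match tile $t(p_1n)$ on its right or tile $t(p_2n)$ above it. An automaton for this rule can be computed from the tiles.

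If the tiles cannot tile the plane, then by compactness they cannot tile some $k\times k$ square. By choosing uniformly among the numbers $p_1^ip_2^j$ with $0\le i,j<k$, you win with probability at least $1/k^2$.

If they can tile the plane, fix a tiling and associate with each integer $x$ the tile at position $(\ord_{p_1}x,\ord_{p_2}x)$. This depends only on the class of $x$ in $\Lambda$. Given any finite set $E$, the casino can choose $y$ so that $t(xy)$ names the associated tile for all $x\in E\cup p_1E\cup p_2E$. You then lose with every number in $E$, so $v_1=0$.

Berger \cite{Be} proved that no algorithm decides whether a finite set of Wang tiles can tile the plane. We therefore have a third theorem.

\begin{theorem}
In each fixed base, no algorithm can decide, from a finite automaton recognizing your winning set, whether you have a mixed strategy that wins with probability bounded away from zero against every choice of the casino.
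\end{theorem}

Some questions remain. Our proof gives no way to compute the list $S$ from the automaton. We do not know whether the existence of a value is decidable, or whether an algorithm can approximate $v_1$ and $v_2$ to a given accuracy; Theorem~3 rules out neither. Nor have we treated Ravikumar's version, in which both players are limited to the same number of digits.

\vspace{3mm}
\noindent\textbf{Acknowledgment.}
Besides the work cited above, the proofs draw on several known ideas. The passage from (G) to independence is modeled on the relation between completely positive entropy and homoclinic points, developed by Lind and Schmidt \cite{LS} and studied for group shifts by Boyle and Schraudner \cite{BS}. The rectangles are a digital analogue of the periodic cycle functionals of Katok and Kononenko \cite{KK}. The sequences $R^\pm$ are Riesz products.

\vspace{3mm}
\noindent\textbf{Summary.}
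Two players choose positive integers, and a finite automaton reads the product and determines the payoff. Taking the base not to be a perfect power, which loses no generality, we prove that the dilates of any automatic sequence are finitely dependent relative to the structured sequences: two finite families of dilates are independent unless some ratio of their multipliers lies, up to a power of the base, in one finite set. We deduce that the game has a value exactly when its Benford averages, one for each prime factor of the base, agree and the unstructured part of the payoff is a finite sum of automatic coboundaries plus a negligible sequence. We also show that it is undecidable whether a player with an automatic winning set can guarantee a chance of winning that is bounded away from zero.

\end{document}
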